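# The Exact Effective Sample Size of a Task in Multi-Task Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a generalization bound for unbalanced multi-task learning can approach the *oracle bound*, i.e. the Catoni-style bound whose parameters, one per task, are tuned in hindsight. The known $\mathrm{kl}$-style bound matches it only up to a penalty that grows linearly with the number of tasks. We show that the oracle bound becomes valid when each sample size $m$ is replaced by an explicit number $m^*=m-\sqrt{m/e}+O(\log m)$. This number is exact for every $m$: with any larger value, the bound can fail with probability tending to one. For deterministic models no logarithmic term remains, and every convex function of the task risks can be certified. For stochastic models, a term logarithmic in the complexity suffices to certify the average risk.

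The same threshold governs the tighter, variance-adaptive bound based on empirical likelihood. This yields a finite-sample likelihood-ratio inequality for weighted sums of arbitrarily many bounded means, with the largest possible tempering of the likelihoods.

## 1 Introduction

In multi-task learning (MTL), $n$ models are trained together on $n$ datasets, whose sizes $m_1,\dots,m_n$ often differ by orders of magnitude. A guarantee for this setting should improve as tasks are added, and it should exploit that some tasks are easier than others. PAC-Bayesian theory is a standard source of such guarantees (Pentina & Lampert, 2014; Guan & Lu, 2022).

Zakerinia & Lampert (2025) proved two fast-rate bounds on the average risk of unbalanced tasks. Their Catoni-style bound has $n$ parameters that must be fixed before the data are seen. Their $\mathrm{kl}$-style bound has none, but contains the penalty $\sum_i\log(2\sqrt{m_i})$, so its gap does not close as $n\to\infty$. Their experiments compare both with an *oracle bound*, which uses the best parameters in hindsight and pays no penalty. The oracle serves as a benchmark there, and is not claimed to be valid.

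In this work we ask: **how many of a task's $m$ samples can the oracle bound take credit for, if it is to be true?** The answer is a number $m^*$ that depends on $m$ alone. For example, a task with 100 samples counts as about $93.1$.

Our contributions are the following.

- **An exact threshold.** The oracle bound with sizes $a(m_i)$ holds for deterministic models in all multi-task problems if and only if $a(m)\le m^*$ for every $m$. Above the threshold, a penalty linear in $n$ is unavoidable.
- **A likelihood-ratio inequality for any number of samples.** With weights $m_i^*$, the empirical log-likelihood ratio for a weighted sum of means exceeds $b$ with probability at most $e^{-b}$.
- **New generalization bounds.** We obtain variance-adaptive multi-task bounds, a closed-form fast-rate bound, and an extension to meta-learning.
- **The price of keeping the true sizes.** In that case the optimal penalty per task is $\frac14\log m+O(1)$, asymptotically half of the known one.

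## 2 Background

**PAC-Bayesian multi-task learning.** We use the setting of Zakerinia & Lampert (2025). Task $i$ has $m_i$ i.i.d. samples $z_{ij}\sim D_i$, the datasets are independent, and the loss $\ell$ takes values in $[0,1]$. A posterior $Q_i$ over models has risk $\mathcal R_i$ and training risk $\widehat{\mathcal R}_i$. The task-centric risk is $\mathcal R^{\rm T}=\frac1n\sum_i\mathcal R_i$, and $\widehat{\mathcal R}^{\rm T}$ is defined likewise. We call the posteriors *deterministic* if they are point masses.

The joint prior $\mathfrak P$ draws $P$ from a fixed hyper-prior $\mathcal P$ and then draws $f_1,\dots,f_n$ from $P$. The joint posterior is $\mathfrak Q=\mathcal Q\times Q_1\times\dots\times Q_n$, and the complexity is

$$K=\mathrm{KL}(\mathfrak Q\|\mathfrak P)=\mathrm{KL}(\mathcal Q\|\mathcal P)+\sum_i\mathbb E_{P\sim\mathcal Q}\,\mathrm{KL}(Q_i\|P).$$

Let $\mathrm{kl}(q|p)$ be the Bernoulli relative entropy. For $a_i\ge0$, with $0\cdot\infty=0$, put

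$$\mathrm{kl}^{-1}_{\mathbf a}(\mathbf q\,|\,b)=\sup\Big\{\frac1n\sum_ip_i\ :\ \mathbf p\in[0,1]^n,\ \sum_ia_i\,\mathrm{kl}(q_i|p_i)\le b\Big\}.$$

**Theorem 2.1** (Zakerinia & Lampert, 2025). *For fixed $\lambda_i>0$, each of the following holds for all posteriors with probability at least $1-\delta$:*

$$\mathcal R^{\rm T}\le\mathrm{kl}^{-1}_{\mathbf m}\Big(\widehat{\mathcal R}_1,\dots,\widehat{\mathcal R}_n\,\Big|\,K+\log\tfrac1\delta+\sum_i\log(2\sqrt{m_i})\Big),\tag{1}$$

$$-\sum_im_i\log\big(1-\mathcal R_i+\mathcal R_ie^{-\lambda_i/(nm_i)}\big)\le\frac1n\sum_i\lambda_i\widehat{\mathcal R}_i+K+\log\tfrac1\delta.\tag{2}$$

Optimizing (2) over all $\lambda_i$ in hindsight gives the **oracle bound**, which is (1) without the sum of logarithms.

**Empirical likelihood.** For a distribution $\widehat L$ on $[0,1]$, define

$$\mathrm{el}(\widehat L|p)=\inf\{\mathrm{KL}(\widehat L\|L): L\text{ is a distribution on }[0,1]\text{ with mean }p\}.$$

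This is the bounded-support form of empirical likelihood (Owen, 2001; Honda & Takemura, 2010). If $\widehat L$ has mean $q$, randomized rounding and data processing give $\mathrm{el}(\widehat L|p)\ge\mathrm{kl}(q|p)$. Constraints based on $\mathrm{el}$ are therefore at least as tight, and much tighter when $\widehat L$ has small variance. Jang et al. (2023) exploit this in single-task PAC-Bayes bounds.

For one sample of size $m$, Wang & Zhao (2003) studied whether the one-sided nonparametric likelihood ratio is a valid $p$-value. This was established recently (Ming et al., 2026; Zhu & Duchi, 2026). Methods for several samples include products of per-stratum betting strategies (Spertus et al., 2024) and the inequalities of Kaufmann & Koolen (2021) for exponential families. The latter allow adaptive sampling, but their threshold for a sum of $n$ means is linear in $n$. We are not aware of an earlier determination of the weights that make the multi-sample likelihood ratio valid without a penalty.

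## 3 The price of the oracle bound

We first show what no bound can achieve, and then prove matching positive results. All proofs are in the appendix.

### 3.1 The oracle bound can be neither beaten nor reached

The oracle is a natural benchmark because it lies below every valid bound. Foong et al. (2021) prove a related single-task statement for the standard proof technique.

**Proposition 3.1.** *Fix $\mathbf m$ and $\delta<1$. Let $B(\mathbf q,K)$ be nondecreasing in $K$. Suppose that in every problem, with probability at least $1-\delta$, all posteriors satisfy $\mathcal R^{\rm T}\le B(\widehat{\mathcal R}_1,\dots,\widehat{\mathcal R}_n,K)$. Then $B(\mathbf q,K)\ge\mathrm{kl}^{-1}_{\mathbf m}(\mathbf q|K)$ for all $\mathbf q$ and $K$.*

To state how far from the oracle one must stay, let

$$\kappa_m=\sqrt m+\tfrac12\log m-(m-1)\log\big(1+1/\sqrt m\big).$$

Let $\alpha_m$ be the largest solution in $[0,1)$ of

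$$1-\alpha=e^{-\kappa_m\alpha},\tag{3}$$

and define the **effective sample size** $m^*=\alpha_m m$. By Lemma A.2,

$$m-\sqrt m\le m^*<m,\qquad m^*=m-\sqrt{m/e}+O(\log m).$$

| $m$ | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $m^*$ (rounded) | 0 | 0.69 | 7.47 | 93.1 | 979.6 |

**Theorem 3.2.** *Let $m\ge1$ and $a>m^*$. There are $c,\varepsilon>0$ and, for every $n$, a problem with $n$ tasks of size $m$ and zero-one loss, with the following property. With probability tending to one as $n\to\infty$, some deterministic posteriors satisfy*

$$\mathcal R^{\rm T}>\mathrm{kl}^{-1}_{a,\dots,a}\big(\widehat{\mathcal R}_1,\dots,\widehat{\mathcal R}_n\,\big|\,K+cn\big)+\varepsilon.$$

*For $a=m$, every $c$ with $0\le c<\log(m^{1/4}/11)$ has this property for some $\varepsilon>0$.*

**Discussion.** The oracle fits one nuisance parameter per task, and the resulting biases accumulate, as in the problem of Neyman & Scott (1948). This analogy suggests replacing $m$ by $m-1$, but the required correction has order $\sqrt m$. The obstruction lies in the fast-rate regime: in the counterexample for $a$ near $m^*$, most tasks have no training error, and most of the others have exactly one.

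### 3.2 A likelihood-ratio inequality for any number of tasks

The next two results show that there is no other obstruction. For $a>0$ and $y\in[0,\infty)^m$, define

$$G_{m,a}(y)=(e/a)^a\,\max_{u\ge0}\ e^{-u}\prod_{j=1}^m(u+y_j)^{a/m}.\tag{4}$$

**Lemma 3.3.** *If $m\ge2$ and $Y_1,\dots,Y_m$ are i.i.d. and nonnegative, then*

$$\mathbb E\,G_{m,m^*}(Y_1,\dots,Y_m)\le e^{\mathbb EY_1}.$$

**Theorem 3.4.** *Let $\widehat L_1,\dots,\widehat L_n$ be the empirical distributions of independent i.i.d. samples of sizes $m_1,\dots,m_n$ from distributions on $[0,1]$ with means $\mu_1,\dots,\mu_n$. For every $\mathbf w\in\mathbb R^n$ and $b\ge0$,*

$$\mathbb P\Big(\inf\Big\{\sum_im_i^*\,\mathrm{el}(\widehat L_i|p_i)\ :\ \sum_iw_ip_i\ge\sum_iw_i\mu_i\Big\}>b\Big)\le e^{-b}.$$

**Discussion.** The variable $u$ in (4) plays the role of a task's Catoni parameter. Lemma 3.3 says that it can be optimized *inside* the expectation with a constant of exactly one, so nothing accumulates over the tasks. The proof reaches the law of $Y_1$ from a point mass by repeatedly splitting the largest atom, as in the embedding of Azéma & Yor (1979). We show that $G_{m,m^*}$ lies below its tangent whenever a largest coordinate is lowered, so the expectation cannot increase along this path.

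One parameter, shared by all tasks, then remains. We remove it with a maximal inequality based on positive association. This type of argument goes back to Newman & Wright (1982), and Ming et al. (2026) use one for the one-sample problem. In our case, optimizing $u$ makes the observations within a task dependent under the tilted law, and we show that they remain associated.

### 3.3 Generalization bounds with effective sample sizes

Let $\widehat L_i$ be the distribution of $\ell(f,z_{ij})$ when $f\sim Q_i$ and $j$ is uniform. For a function $\Gamma:\mathbb R^n\to\mathbb R$ that aggregates the task risks, put

$$U^\Gamma_{\mathbf a}(b)=\sup\Big\{\Gamma(\mathbf p)\ :\ \mathbf p\in[0,1]^n,\ \sum_ia_i\,\mathrm{el}(\widehat L_i|p_i)\le b\Big\}.$$

If $\Gamma$ is the average, then $U^\Gamma_{\mathbf a}(b)\le\mathrm{kl}^{-1}_{\mathbf a}(\widehat{\mathcal R}_1,\dots,\widehat{\mathcal R}_n|b)$. Write $\beta(x)=x+2\log(x+2)$.

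**Theorem 3.5.** *Fix a hyper-prior, $\delta\in(0,1)$ and $\Gamma$.*

*(a) If $\Gamma$ is convex, then with probability at least $1-\delta$, for all hyper-posteriors and all deterministic posteriors,*

$$\Gamma(\mathcal R_1,\dots,\mathcal R_n)\le U^\Gamma_{\mathbf m^*}(b),\qquad b=K+\log\tfrac1\delta.$$

*(b) If $\Gamma$ is linear, the same holds for all posteriors with $b=\beta\big(K+\log\frac2\delta\big)$.*

**Discussion.** For the task-centric risk, part (a) implies the oracle bound with $m_i^*$ in place of $m_i$ and no other change. Together with Theorem 3.2, this answers our question: **a rule $m\mapsto a(m)$ makes the oracle bound valid for deterministic models, for all numbers and sizes of tasks, exactly when $a(m)\le m^*$ for all $m$.** The weights in Theorem 3.4 are optimal in the same sense, since (a) follows from it by a union bound.

For stochastic models, $m^*$ separates a penalty logarithmic in the complexity from one linear in $n$. Part (a) also covers the risk of the worst task, or of the worst tenth of the tasks, without a union bound over tasks.

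Zakerinia & Lampert (2025) ask whether the unbalanced setting admits more explicit fast-rate bounds. Theorem 3.5 gives one of empirical Bernstein type (cf. Tolstikhin & Seldin, 2013).

**Corollary 3.6.** *Let all $m_i\ge2$, and let $\widehat\sigma_i^2\le\widehat{\mathcal R}_i(1-\widehat{\mathcal R}_i)$ be the variance of $\widehat L_i$. On the event of either part of Theorem 3.5 with $\Gamma$ the average,*

$$\mathcal R^{\rm T}\le\widehat{\mathcal R}^{\rm T}+\frac1n\sqrt{2b\sum_i\frac{\widehat\sigma_i^2}{m_i^*}}+\frac{b}{n\min_im_i^*}.$$

### 3.4 Generalization bounds with the true sample sizes

When $K$ is very large, an additive penalty can be cheaper than a discount on the sizes.

**Theorem 3.7.** *Both parts of Theorem 3.5 remain true with $U^\Gamma_{\mathbf m^*}(b)$ replaced by*

$$U^\Gamma_{\mathbf m}\Big(b+\sum_i\log\big(2+3m_i^{1/4}\big)\Big).$$

**Discussion.** The penalty per task is smaller than that of (1) as soon as $m_i>16$. By Theorem 3.2, it is optimal up to an additive constant per task.

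### 3.5 Numerical computation of the bounds

Let $\Psi_{a,s}(q)=\sup_{p\in[0,1]}[sp-a\,\mathrm{kl}(q|p)]$. Summing this definition over the tasks gives, for every $s>0$,

$$\mathrm{kl}^{-1}_{\mathbf a}(\mathbf q|b)\le\frac1{ns}\Big(b+\sum_i\Psi_{a_i,s}(q_i)\Big).\tag{5}$$

For $a>0$ and $t=s/a$, the supremum is attained at $p=\big(t-1+\sqrt{(t-1)^2+4tq}\big)/(2t)$. The right side of (5) is therefore explicit, and the scalar $s$ may be optimized after seeing the data.

## 4 Meta-learning with effective sample sizes

Now let the triples $(D_i,m_i,S_i)$, with $S_i\sim D_i^{m_i}$, be i.i.d. from an environment. Fix a meta-prior $\pi$ over algorithms and a joint prior $\mathfrak P(A)$ for each algorithm $A$. Let $\mathfrak Q(A)$ be a joint posterior with task posteriors $A(S_i)$. For a meta-posterior $\rho$, let $\mathcal R^{\rm T}_M(\rho)$ be the expected risk on a new task, let $\widehat{\mathcal R}_i(\rho)$ be the training risks, and put

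$$C(\rho)=\mathrm{KL}(\rho\|\pi)+\mathbb E_{A\sim\rho}\mathrm{KL}(\mathfrak Q(A)\|\mathfrak P(A))+\log\tfrac4\delta.$$

**Corollary 4.1.** *With probability at least $1-\delta$, for all $\rho$ and $\mathfrak Q(A)$,*

$$\mathcal R^{\rm T}_M(\rho)\le\mathrm{kl}^{-1}_n\Big(\mathrm{kl}^{-1}_{\mathbf m^*}\big(\widehat{\mathcal R}_1(\rho),\dots,\widehat{\mathcal R}_n(\rho)\,\big|\,\beta(C(\rho))\big)\ \Big|\ \mathrm{KL}(\rho\|\pi)+\log\tfrac{4\sqrt n}\delta\Big).$$

**Discussion.** Here $\mathrm{kl}_n^{-1}$ is the one-task inverse with size $n$. The outer step is that of Zakerinia & Lampert (2025). The inner step no longer contains a sum of $n$ logarithms.

## 5 An example

Take deterministic models with $b=K+\log\frac1\delta\in[1,nm/4]$. Half of the tasks have size $m\ge2$ and training risk $0$. The other half have size $nm^2$ and training risk $\frac12$. We compare the gaps between the certified risk and $\widehat{\mathcal R}^{\rm T}=\frac14$.

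- Corollary 3.6 gives a gap of $O(b/(nm))$.
- Bound (1) allows each small task the risk $1-(2\sqrt m)^{-1/m}$. Its gap is at least of order $(\log m)/m$ for every $n$.
- Bound (2) with equal $\lambda_i$, the choice in the experiments of Zakerinia & Lampert (2025), has a gap of at least $\epsilon=\frac14\sqrt{b/(nm)}$.

For the last claim, give the small tasks risk $\frac14$ and the large tasks risk $\frac14+2\epsilon$. Apply $-\log(1-p+pe^{-t})\le pt$ to the large tasks. The left side of (2) then exceeds its empirical term by at most $\frac{nm}2\mathrm{kl}(\frac14-2\epsilon|\frac14)\le\frac{32}3nm\epsilon^2\le b$, so these risks are feasible for every $\lambda$.

## 6 Conclusion

We determined, for every sample size, the exact discount that turns the multi-task oracle bound into a theorem. Tasks with a single training error dictate its value, and the same value suffices for empirical likelihood with arbitrary bounded losses.

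A limitation is that $m^*$ is optimal only among rules that must work for every number of tasks. For one task no discount is needed, and the best discount for a given finite $n$ remains open. For very small tasks, a bound with well-chosen fixed parameters can be tighter. We do not claim that the logarithmic term for stochastic models is optimal, and we have not evaluated the bounds on data.

## A Proofs

### A.1 Auxiliary lemmas

We use data processing, joint convexity of $\mathrm{KL}$, and the change of measure inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$. The numbers $b_k=\binom mk(k/m)^k(1-k/m)^{m-k}$ satisfy $b_0=b_m=1$ and

$$\sqrt{\frac m{8k(m-k)}}\le b_k\le\sqrt{\frac m{2\pi k(m-k)}}\qquad(0<k<m),\tag{6}$$

see MacWilliams & Sloane (1977, Ch. 10, Lemma 7).

**Lemma A.1** (FKG inequality; Karlin & Rinott, 1980). *Suppose a distribution on a product of intervals has a density $h$, with respect to a product measure, that satisfies $h(x\vee y)h(x\wedge y)\ge h(x)h(y)$. Then any two bounded, coordinatewise nondecreasing functions have nonnegative covariance.*

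The function $1-\alpha-e^{-\kappa_m\alpha}$ is strictly concave, vanishes at $0$, and is negative at $1$. Hence, for $\alpha\ge0$,

$$1-\alpha\ge e^{-\kappa_m\alpha}\iff\alpha\le\alpha_m.\tag{7}$$

**Lemma A.2.** *We have $m^*\ge m-\sqrt m$, and $m^*=m-\sqrt{m/e}+O(\log m)$ as $m\to\infty$.*

*Proof.* Put $z=1/\sqrt m$. Then $\kappa_m=\log\frac1z+\gamma$ with $\gamma=\frac1z-(z^{-2}-1)\log(1+z)$. Apply the inequality $\log x\le\frac12(x-1/x)$, valid for $x\ge1$, at $x=1+z$ and at $x=1/z$. This gives $\gamma\ge\frac{1+z}2$ and $z\log\frac1z\le\frac{1-z^2}2$. Thus $(1-z)\kappa_m\ge\log\frac1z$, and (7) gives $\alpha_m\ge1-z$.

Since $\gamma=\frac12+O(z)$, equation (3) now yields

$$1-\alpha_m=e^{-\kappa_m}e^{\kappa_m(1-\alpha_m)}=ze^{-1/2}\big(1+O(z\log m)\big).\qquad\square$$

**Lemma A.3.** *Let $m\ge2$ and $\alpha=\alpha_m$. For all $r\in[0,1]$ and $z\ge0$,*

$$\big[(r+z)(1+z)^{m-1}e^{-mz}\big]^\alpha\le1-\alpha+\alpha r.$$

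*Proof.* The logarithm of the bracket is strictly concave in $z$, with nonnegative slope at $z=0$. Let $F(r)$ be its maximum. The maximizer $z=z(r)$ solves

$$\frac1{r+z}+\frac{m-1}{1+z}=m,$$

so it decreases in $r$. We have $z(0)=1/\sqrt m$ and $z(1)=0$, hence $F(0)=-\kappa_m$ and $F(1)=0$. Also $F'(r)=1/(r+z)$.

Put $p=\frac1{m(r+z)}=1-\frac{m-1}{m(1+z)}$. The second expression shows that $p$ decreases in $r$. The two expressions give $p(r+z)+(1-p)(1+z)=1$, that is, $z=p(1-r)$. Therefore $\Delta(r)=\log(1-\alpha+\alpha r)-\alpha F(r)$ satisfies

$$\Delta'(r)=\frac\alpha{r+(1-\alpha)(1-r)}-\frac\alpha{r+p(1-r)}.$$

For $r<1$ this has the sign of $p-(1-\alpha)$, so it can only change from positive to negative. Thus $\Delta$ is smallest at an endpoint. Finally, $\Delta(1)=0$, and $\Delta(0)=\log(1-\alpha)+\alpha\kappa_m=0$ by (3). $\square$

**Lemma A.4.** *Let $a>0$, $\alpha=a/m$ and $G=G_{m,a}$. The maximizer $u(y)$ in (4) is unique. Put $\omega_j(y)=\alpha/(u(y)+y_j)$.*

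*(a) The function $u$ is continuous and coordinatewise nonincreasing. Moreover, $\sum_j\omega_j\le1$ and $\sum_j\omega_jy_j=a-u$.*

*(b) $G(0)=1$, and $G$ is continuously differentiable with $\partial_j\log G=\omega_j>0$.*

*(c) $G(y\vee y')\,G(y\wedge y')\ge G(y)\,G(y')$.*

*Proof.* The function $-u+\alpha\sum_j\log(u+y_j)$ is strictly concave in $u$. Its maximizer is the smallest $u\ge0$ with $\alpha\sum_j1/(u+y_j)\le1$, and equality holds if $u>0$. So $u(y)\in[0,a]$ is nonincreasing in $y$, and it is continuous by uniqueness. Also $\sum_j\omega_jy_j=a-u\sum_j\omega_j=a-u$. This proves (a).

We have $u(0)=a$, so $G(0)=1$. Since $u(y)+y_j\ge\alpha$ by (a), the objective is smooth near its maximizer, and the envelope theorem gives (b).

For (c), assume without loss of generality that $u=u(y)\le u'=u(y')$. For every $j$,

$$\big(u+(y_j\vee y_j')\big)\big(u'+(y_j\wedge y_j')\big)-(u+y_j)(u'+y_j')=(u'-u)(y_j'-y_j)_+\ge0.$$

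Now use $u$ as a candidate in the maximum defining $G(y\vee y')$, and $u'$ in the one defining $G(y\wedge y')$. $\square$

### A.2 Moment bounds

**Lemma A.5.** *Let $m\ge2$ and $G=G_{m,m^*}$. Suppose $y_1=\max_jy_j$, and let $y'$ be obtained from $y$ by lowering $y_1$ to $y_1'\in[0,y_1]$. Then*

$$G(y')\le G(y)-(y_1-y_1')\,\partial_1G(y).$$

*Proof.* Put $\alpha=\alpha_m$, $u=u(y)$, and

$$d=u(y')-u,\qquad z_j=\frac d{u+y_j},\qquad r=\frac{u+y_1'}{u+y_1}.$$

Lemma A.4(a) gives $d\ge0$ and $\alpha\sum_jz_j\le d$. Since $y_1$ is largest, $z_j\ge z_1$ for all $j$. The function $(1+z)e^{-z}$ decreases on $[0,\infty)$, so

$$
\begin{aligned}
\frac{G(y')}{G(y)}&=e^{-d}\Big[(r+z_1)\prod_{j\ge2}(1+z_j)\Big]^\alpha\\
&\le\Big[(r+z_1)e^{-z_1}\prod_{j\ge2}(1+z_j)e^{-z_j}\Big]^\alpha\\
&\le\big[(r+z_1)(1+z_1)^{m-1}e^{-mz_1}\big]^\alpha.
\end{aligned}
$$

By Lemma A.3, this is at most $1-\alpha(1-r)=1-(y_1-y_1')\omega_1(y)$. Lemma A.4(b) completes the proof. $\square$

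*Proof of Lemma 3.3.* Write $a=m^*$ and $G=G_{m,a}$. We first treat laws with finite support, by induction on the number of atoms. For a point mass at $x$, the inequality $(ev/a)^a\le e^v$ with $v=u+x$ gives $G(x,\dots,x)\le e^x$.

Otherwise, let $y<x_1$ be the two largest atoms. Let $\theta_0$ be their total mass and $x_0\in(y,x_1)$ their conditional mean. For $x\in[x_0,x_1]$, define $P_x$ by replacing these two atoms with mass

$$\theta(x)=\theta_0\,\frac{x_0-y}{x-y}$$

at $x$ and mass $\theta_0-\theta(x)$ at $y$. All $P_x$ have the same mean, $P_{x_1}$ is the given law, and $P_{x_0}$ has one atom fewer.

Let $Y'\sim P_x^{\otimes(m-1)}$. The product rule, the symmetry of $G$, and $\theta'(x)=-\theta(x)/(x-y)$ give

$$\frac{d}{dx}\,\mathbb E_{P_x^{\otimes m}}G=m\,\theta(x)\,\mathbb E\Big[\partial_1G(x,Y')-\frac{G(x,Y')-G(y,Y')}{x-y}\Big].$$

All coordinates of $Y'$ are at most $x$, so the bracket is nonpositive by Lemma A.5. The expectation under $P_{x_1}$ is therefore at most the one under $P_{x_0}$, which completes the induction.

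A general $Y_1$ is an increasing limit of finitely valued nonnegative functions of itself. Since $G$ is continuous and increasing, monotone convergence finishes the proof. $\square$

**Lemma A.6.** *For $m\ge1$ and i.i.d. nonnegative $Y_j$ with mean $\nu<\infty$, we have $\mathbb E\,G_{m,m}(Y)\le(2+3m^{1/4})e^\nu$.*

*Proof.* Expand $\prod_j(u+Y_j)$ in powers of $u$, bound $u^ke^{-u}\le(k/e)^k$ in each term, and take expectations. With $\pi_l=l^le^{-l}/l!$, this gives

$$e^{-\nu}\,\mathbb E\,G_{m,m}(Y)\le\sum_{k=0}^mb_kv_k,\qquad v_k=\frac1{\pi_{m-k}}\cdot\frac{\nu^{m-k}e^{-\nu}}{(m-k)!}\in[0,1].$$

The sequence $\pi_l$ decreases, so $\sum_kv_k\le1/\pi_m\le e\sqrt m=:W$. By (6), $b_k\le\big(k^{-1/2}+(m-k)^{-1/2}\big)/\sqrt{2\pi}$ for $0<k<m$.

Weights in $[0,1]$ with sum at most $W$ satisfy $\sum_{k\ge1}v_kk^{-1/2}\le\int_0^Wx^{-1/2}dx=2\sqrt W$, and the same holds with $m-k$ in place of $k$. The total is therefore at most $2+4\sqrt{W/(2\pi)}\le2+3m^{1/4}$. $\square$

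### A.3 The likelihood-ratio inequality

**Proposition A.7.** *In the setting of Theorem 3.4, suppose $a_i>0$ and $c_i\ge0$ satisfy $\mathbb E\,G_{m_i,a_i}(Y)\le e^{\mathbb EY_1+c_i}$ for all bounded, nonnegative i.i.d. variables. Then there are data-dependent distributions $L_i$ on $[0,1]$, with means $p_i$, such that $\sum_iw_ip_i\ge\sum_iw_i\mu_i$ and*

$$\mathbb P\Big(\sum_ia_i\,\mathrm{KL}(\widehat L_i\|L_i)>b+\sum_ic_i\Big)\le e^{-b}\qquad\text{for all }b\ge0.$$

*Proof.* Let $X_{ij}$ be the observations, and put $Y_{ij}=\max(w_i,0)-w_iX_{ij}\ge0$ and $Y_i=(Y_{ij})_j$. For $s\ge0$, define

$$V=\sum_i\mathbb EY_{i1},\qquad\Pi_s=\prod_iG_{m_i,a_i}(sY_i),\qquad M_s=\frac{\Pi_s}{\mathbb E\Pi_s}.$$

By independence, $\log\mathbb E\Pi_s\le sV+\sum_ic_i$. Lemma A.4, applied to each task with its own $m_i$ and $a_i$, gives

$$v(s):=\partial_s\log\Pi_s=\sum_{i,j}\omega_j(sY_i)Y_{ij},\qquad s\,v(s)=\sum_i\big(a_i-u(sY_i)\big).\tag{8}$$

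Thus $v(s)$ is bounded and continuous in $s$, and tends to $0$ as $s\to\infty$. For $s>0$, it is nondecreasing in every $Y_{ij}$.

*Step 1: a maximal inequality.* Fix $t>1$ and $S<\infty$, and let $\sigma=S\wedge\inf\{s:M_s\ge t\}$. Let $\mathbb P_s$ be the law with density $M_s$ with respect to $\mathbb P$. Then $\partial_sM_s=M_s\,(v(s)-\mathbb E_sv(s))$, which is bounded on $[0,S]$. Since $M_0=1$, Fubini's theorem gives

$$\mathbb EM_\sigma=1+\int_0^S\mathrm{Cov}_s\big(v(s),\mathbf 1\{\sigma>s\}\big)\,ds.$$

Every $M_r$ is increasing in the $Y_{ij}$, so $\mathbf 1\{\sigma>s\}$ is nonincreasing in them. By Lemma A.4(c), Lemma A.1 applies to $\mathbb P_s$, and the covariance is nonpositive. Hence $t\,\mathbb P(\max_{s\le S}M_s\ge t)\le\mathbb EM_\sigma\le1$. Letting $S\to\infty$,

$$\mathbb P\Big(\sup_{s\ge0}M_s>t\Big)\le\frac1t.\tag{9}$$

*Step 2: the distributions $L_i$.* Let $s$ be the smallest nonnegative number with $v(s)\le V$. It exists unless $V=0$ and some $Y_{ij}>0$. On that null event, let $L_i$ be the law of $X_{i1}$. Otherwise, either $s=0$ or $v(s)=V$, so in both cases $s\,v(s)=sV$.

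Let $L_i$ put mass $\omega_j(sY_i)$ on $X_{ij}$ for each $j$. Put the remaining mass on $1$ if $w_i\ge0$, and on $0$ if $w_i<0$. By (8), the inequality $v(s)\le V$ says exactly that $\sum_iw_ip_i\ge\sum_iw_i\mu_i$. Data processing gives

$$a_i\,\mathrm{KL}(\widehat L_i\|L_i)\le\frac{a_i}{m_i}\sum_j\log\frac{u(sY_i)+sY_{ij}}{a_i}=\log G_{m_i,a_i}(sY_i)-\big(a_i-u(sY_i)\big).$$

Summing over $i$ and using (8),

$$\sum_ia_i\,\mathrm{KL}(\widehat L_i\|L_i)\le\log\Pi_s-sV\le\log M_s+\sum_ic_i.$$

The claim follows from (9). $\square$

The proposition also holds if some tasks have $a_i=c_i=0$. For those tasks, take $L_i$ to be the true law, and apply the proposition to the others.

*Proof of Theorem 3.4.* Apply Proposition A.7 with $a_i=m_i^*$ and $c_i=0$, which Lemma 3.3 permits. Then use $\mathrm{el}(\widehat L_i|p_i)\le\mathrm{KL}(\widehat L_i\|L_i)$. $\square$

### A.4 Generalization bounds

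*Proof of Theorems 3.5 and 3.7.* For Theorem 3.5, take $(a_i,c_i)=(m_i^*,0)$. For Theorem 3.7, take $(a_i,c_i)=(m_i,\log(2+3m_i^{1/4}))$, which Lemma A.6 permits.

For each tuple of models $\mathbf f$, let $\mathbf w$ be a subgradient of $\Gamma$ at its true risk vector $\mathcal R(\mathbf f)$. This choice does not depend on the data. Proposition A.7 provides distributions $L_i(\mathbf f)$ whose means satisfy

$$\Gamma(\mathbf p(\mathbf f))\ge\Gamma(\mathcal R(\mathbf f))+\mathbf w\cdot\big(\mathbf p(\mathbf f)-\mathcal R(\mathbf f)\big)\ge\Gamma(\mathcal R(\mathbf f)).\tag{10}$$

It also shows that

$$J(\mathbf f)=\Big(\sum_ia_i\,\mathrm{KL}\big(\widehat L_i(f_i)\,\|\,L_i(\mathbf f)\big)-\sum_ic_i\Big)_+$$

satisfies $\mathbb P(J(\mathbf f)>x)\le e^{-x}$ for all $x\ge0$.

(a) Let $\mathfrak P(\mathbf f)$ be the marginal prior mass of $\mathbf f$. Only countably many tuples have positive mass. By a union bound, with probability at least $1-\delta$ all of them satisfy $J(\mathbf f)\le\log\frac1{\delta\,\mathfrak P(\mathbf f)}$. For deterministic posteriors at $\mathbf f$, data processing gives $K\ge\log\frac1{\mathfrak P(\mathbf f)}$. Hence $\mathbf p(\mathbf f)$ is feasible for $U^\Gamma_{\mathbf a}(b+\sum_ic_i)$, and (10) proves the claim.

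(b) The function $\phi(x)=x-2\log(1+x/2)$ is convex and increasing on $[0,\infty)$. The tail bound gives

$$\mathbb Ee^{\phi(J(\mathbf f))}\le\int_0^\infty(1+x/2)^{-2}dx=2.$$

By Markov's inequality, change of measure and Jensen's inequality, with probability at least $1-\delta$ all posteriors satisfy

$$\phi(\mathbb E_{\mathfrak Q}J)\le K+\log\tfrac2\delta=:b_0.$$

Since $1+\beta(b_0)/2\le b_0+2$, we have $\phi(\beta(b_0))\ge b_0$. Hence $\mathbb E_{\mathfrak Q}J\le\beta(b_0)=b$.

Let $\bar L_i=\mathbb E_{\mathfrak Q}L_i(\mathbf f)$, with mean $\bar p_i$. Joint convexity gives $\sum_ia_i\mathrm{KL}(\widehat L_i\|\bar L_i)\le b+\sum_ic_i$, so $\bar{\mathbf p}$ is feasible. As $\Gamma$ is linear, averaging (10) gives $\Gamma(\bar{\mathbf p})\ge\Gamma(\mathcal R_1,\dots,\mathcal R_n)$. $\square$

*Proof of Corollary 3.6.* Let $\widehat L$ have mean $q$ and variance $\sigma^2$, let $L$ have mean $p$, and let $t\in(0,1)$. Change of measure gives

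$$\mathbb E_{X\sim\widehat L}\log\big(1+t(q-X)\big)\le\mathrm{KL}(\widehat L\|L)+t(q-p).$$

For $y\ge-t$ we have $\log(1+y)\ge y-\frac{y^2}{2(1-t)}$. Thus $t(p-q)\le\mathrm{el}(\widehat L|p)+\frac{t^2\sigma^2}{2(1-t)}$.

Put $A=\min_im_i^*$ and $W=\sum_i\widehat\sigma_i^2/m_i^*$. For $0<s<A$, apply this inequality to task $i$ with $t=s/m_i^*$, multiply by $m_i^*/s$, and sum. Every feasible $\mathbf p$ satisfies

$$\sum_i(p_i-\widehat{\mathcal R}_i)\le\frac bs+\frac{sW}{2(1-s/A)}.$$

With $x=1/s-1/A$, the right side equals $b/A+bx+W/(2x)$. Its infimum over $x>0$ is $b/A+\sqrt{2bW}$. $\square$

### A.5 Lower bounds

*Proof of Proposition 3.1.* Fix $\mathbf p$ with $\sum_im_i\mathrm{kl}(q_i|p_i)\le K$. Let $D_i$ be uniform on $\{i\}\times[N]$. Models are functions $f:[n]\times[N]\to\{0,1\}$, with $\ell(f,z)=f(z)$. Let $P$ make the values $f(i,x)$ independent Bernoulli$(p_i)$ variables, and let $\mathcal P=\mathcal Q$ be the point mass at $P$.

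Define $Q_i$ from $P$ by changing the parameter to $q_i$ at the training points of task $i$. With probability tending to one as $N\to\infty$, all training points are distinct. In that case $\widehat{\mathcal R}_i=q_i$, the complexity is $\sum_im_i\mathrm{kl}(q_i|p_i)\le K$, and $\mathcal R_i\ge p_i-m_i/N$.

For large $N$, this event intersects the event on which $B$ is valid. Letting $N\to\infty$ gives $B(\mathbf q,K)\ge\frac1n\sum_ip_i$. $\square$

*Proof of Theorem 3.2.* Let $B_\mu$ be the binomial distribution with parameters $m$ and $\mu$, and put

$$Z(s,\mu)=\sum_{k=0}^mB_\mu(k)\exp\big(s\mu-\Psi_{a,s}(k/m)\big).$$

*Step 1: the conclusion holds whenever $0\le c<\log Z(s,\mu)$ for some $s>0$ and $\mu\in(0,1)$.* Let $\nu(k)$ be the $k$-th summand divided by $Z=Z(s,\mu)$. Then

$$D:=\mathrm{KL}(\nu\|B_\mu)=s\mu-\sum_k\nu(k)\Psi_{a,s}(k/m)-\log Z.$$

Put $\eta=(\log Z-c)/2$ and $H=\lceil e^{n(D+\eta)}\rceil$. In every task, let a data point consist of $H$ independent Bernoulli$(\mu)$ bits, and let the loss of model $h$ be bit $h$. The hyper-prior is uniform on the $H$ point-mass priors. Selecting one of them, and using its model in all tasks, gives $K=\log H$ and $\mathcal R^{\rm T}=\mu$.

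Choose distributions $\nu_n\to\nu$ whose probabilities are multiples of $1/n$. By Cover & Thomas (2006, Theorem 11.1.4), the $n$ error counts of a given model have empirical distribution $\nu_n$ with probability at least

$$(n+1)^{-m-1}e^{-n\,\mathrm{KL}(\nu_n\|B_\mu)}=e^{-n(D+o(1))}.$$

The models are independent, so with probability tending to one this happens for at least one of them. For that model, (5) shows that the bound is at most

$$\frac1s\Big(\frac{\log H}n+c+\sum_k\nu_n(k)\Psi_{a,s}(k/m)\Big)\ \longrightarrow\ \mu-\frac\eta s.$$

So $\varepsilon=\eta/(2s)$ works.

*Step 2: $Z>1$ somewhere if $a>m^*$.* Take $s=a$. The maximizer in $\Psi_{a,a}(q)$ is $p=\sqrt q$, so $\Psi_{a,a}(0)=0$ and $\Psi_{a,a}(1/m)=a\kappa_m/m$. With $\alpha=a/m$, it follows that $Z(a,0)=1$ and

$$\partial_\mu Z(a,\mu)\big|_{\mu=0}=m\big(\alpha-1+e^{-\kappa_m\alpha}\big).$$

This is positive by (7). Hence $Z(a,\mu)>1$ for small $\mu>0$.

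*Step 3: the case $a=m$.* Take $\mu=\frac12$ and $s=2m$. With $q=k/m$ and the substitution $x=2p-1$, the $k$-th summand of $Z$ equals $b_ke^{-mg(q)}$, where

$$g(q)=\sup_{|x|<1}\big[x+q\log(1+x)+(1-q)\log(1-x)\big].$$

The bracket is at most $2qx\le0$ for $x\le0$, and at most $2qx-(1-q)x^2/2$ for $x\ge0$. Thus $g(q)\le4q^2$ for $q\le\frac12$.

For $0\le k\le\sqrt m/2$, the summand is therefore at least $b_k/e$, and $b_k\ge(8(k+1))^{-1/2}$ by (6). Using $\sum_{j=1}^Nj^{-1/2}\ge\sqrt N$, we get $Z\ge m^{1/4}/(4e)>m^{1/4}/11$. $\square$

### A.6 Meta-learning

*Proof of Corollary 4.1.* The proof of Theorem 3.5(b) uses only that the joint prior is independent of the data and that the joint posterior has marginals $Q_i$. Condition on $(D_i,m_i)_{i\le n}$. Apply that proof at level $\delta/2$ to the prior that draws $A\sim\pi$ and then from $\mathfrak P(A)$, and to the posterior that draws $A\sim\rho$ and then from $\mathfrak Q(A)$. By the chain rule, their divergence is $C(\rho)-\log\frac4\delta$. Hence the inner inverse bounds the average risk $\mathcal R^{\rm T}(\rho)$ on the training tasks.

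Next, treat each triple $(D_i,m_i,S_i)$ as one observation, on which algorithm $A$ has loss $\mathcal R_i(A(S_i))$. As in Zakerinia & Lampert (2025), the single-task bound of Maurer (2004) gives, with probability at least $1-\delta/2$ and for all $\rho$,

$$n\,\mathrm{kl}\big(\mathcal R^{\rm T}(\rho)\,\big|\,\mathcal R^{\rm T}_M(\rho)\big)\le\mathrm{KL}(\rho\|\pi)+\log\frac{4\sqrt n}\delta.$$

A union bound and the monotonicity of $\mathrm{kl}_n^{-1}$ in its first argument complete the proof. $\square$
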